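# A note on a short proof of a wavelet deconvolution bound for mixtures under quadrant dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** A component of a finite mixture with known weights is to be estimated from pairwise positive quadrant dependent observations corrupted by a known ordinary smooth noise. Under a growth condition on the sums of covariances, Chesneau (2010) bounded the mean integrated squared error of a linear wavelet estimator over Besov balls $B^s_{p,r}(M)$ with $p\ge2$. We give a short proof of his theorem under the same assumptions. A difference of two squares controls the empirical characteristic function, and Bessel's inequality then controls all the estimated coefficients at once. The argument also gives a faster rate for a different choice of the resolution level.

**Keywords** Density deconvolution · Mixture · Quadrant dependence · Wavelets · Empirical characteristic function.

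**2000 Mathematics Subject Classification** 62G07, 62G20.

## 1 Motivations

Suppose that we observe
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\}. \tag{1}$$
Each error $\epsilon_v$ is independent of $X_v$ and has the known density $g$. The variable $X_v$ has the density $\sum_{d=1}^m w_d(v)f_d$, where the weights $w_1(v),\dots,w_m(v)$ are known, positive and add up to one. The densities $f_1,\dots,f_m$ are unknown, and the target is one of them, $f_q$. The observations are pairwise positive quadrant dependent (PPQD).

Let us recall some earlier work. Wavelet deconvolution was developed by Pensky and Vidakovic (1999) and Fan and Koo (2002). For mixtures with varying weights, see Maiboroda (1996), Pokhyl'ko (2005) and, for independent noisy data, Chesneau (2010a). Deconvolution from associated data is studied by Masry (2003) and Thuy and Phuong (2023). For the PPQD model (1), under the assumptions of Sections 2 and 3 and for $f_q\in B^s_{p,r}(M)$ with $p\geq 2$, Chesneau (2010) proved that the mean integrated squared error (MISE) of a linear wavelet estimator is at most of order $(\rho_n/n^{1-\theta})^{2s/(2s+2\delta+4)}$. Here $\rho_n$, $\theta$ and $\delta$ describe the weights, the dependence and the noise.

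His proof, the only one known to us, treats one coefficient at a time. It introduces a deconvolution kernel for each coefficient, differentiates it and bounds the derivative uniformly. It then applies a covariance inequality quoted from Newman (1980) to each pair of observations, and multiplies the resulting moment bound by the number of coefficients.

Our proof needs neither these kernels nor Newman's inequality. We use the PPQD assumption only to determine the sign of one covariance, $\mathbb C(T+S,T-S)=\mathbb V(T)-\mathbb V(S)$, in a step that involves no wavelets. We then view the errors of the estimated coefficients as the Fourier coefficients of a single random function. Since the coefficients no longer have to be counted, the variance bound at level $j$ improves by a factor $2^j$.

These devices have precedents. The positive correlation of monotone functions under quadrant dependence is due to Lehmann (1966). Dominating an oscillating function by a monotone one is an idea of Newman (1980, 1984). Comte et al. (2008, Proposition 4.1 and Remark 4.1 of the arXiv version) bound a deconvolution risk through covariances of complex exponentials, including for associated inputs. They work with the Shannon basis, stationary inputs and i.i.d. errors independent of the inputs, so their result does not cover (1). Our bias bound and our use of $2|ab|\le a^2+b^2$ are standard, and both appear in Chesneau (2010).

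Sections 2, 3 and 4 recall the assumptions, the wavelet framework and the estimator. The results are stated in Section 5 and proved in Section 6.

## 2 Assumptions and notations

The assumptions are those of Chesneau (2010). We write $\mathbb V$ for the variance, $\mathbb C$ for the covariance, and $\mathcal F(h)(x)=\int_{\mathbb R}h(y)e^{-ixy}dy$.

**Assumption on $f_1,\dots,f_m$.** These densities are supported on a bounded interval $[-\Omega,\Omega]$.

**Assumptions on $Y_1,\dots,Y_n$.** There are nonnegative numbers $b_0,\dots,b_{n-1}$ and constants $C_*>0$ and $\theta\in[0,1)$ such that
$$\mathbb C(Y_v,Y_\ell)=b_{|v-\ell|},\qquad \sum_{u=0}^{n-1}b_u\le C_*n^\theta. \tag{2}$$
The PPQD assumption is that, for $v\ne\ell$,
$$\mathbb P(Y_v>x,\,Y_\ell>y)\ge \mathbb P(Y_v>x)\,\mathbb P(Y_\ell>y),\qquad x,y\in\mathbb R. \tag{3}$$
This also holds for $v=\ell$, since the left side is then the smaller of the two factors on the right.

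We use (3) in Lehmann's form: for all $v,\ell$ and all nondecreasing Lipschitz functions $F,G$,
$$\mathbb C\big(F(Y_v),G(Y_\ell)\big)\ge0. \tag{4}$$
For completeness, here is the argument. Each set $\{F>x\}$ or $\{G>y\}$ is an open upper half-line, $\emptyset$ or $\mathbb R$, so the pair $F(Y_v),G(Y_\ell)$ also satisfies (3). If $F,G\ge0$, integration over $x,y>0$ gives (4). In general, apply this case to $\max(F,-K)+K$ and $\max(G,-K)+K$, drop the additive constants, and let $K\to\infty$ by dominated convergence.

**Assumption on $g$.** For some $c_*>0$ and $\delta>1$,
$$|\mathcal F(g)(x)|\ge c_*(1+x^2)^{-\delta/2},\qquad x\in\mathbb R. \tag{5}$$

**Assumptions on the weights.** The matrix $\Gamma_n=\big(n^{-1}\sum_{v}w_k(v)w_d(v)\big)_{1\le k,d\le m}$ is invertible. Maiboroda's coefficients $a_v=a_q(v)=\sum_{k}(\Gamma_n^{-1})_{q,k}w_k(v)$ then satisfy
$$\frac1n\sum_{v=1}^n a_vw_d(v)=(\Gamma_n^{-1}\Gamma_n)_{q,d}=\mathbf 1_{\{d=q\}}. \tag{6}$$
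We put
$$\rho_n=\frac1n\sum_{v=1}^na_v^2,\qquad \eta_n=\frac{\rho_n}{n^{1-\theta}},$$
and assume that $\eta_n<1$.

## 3 Wavelets and Besov balls

**Wavelet basis.** Let $\phi$ and $\psi$ be compactly supported father and mother wavelets of class $\mathcal C^\sigma$, with $\sigma>\delta+2$. Like every compactly supported $\mathcal C^\sigma$ function, $\phi$ satisfies
$$|\mathcal F(\phi)(u)|\le C(1+|u|)^{-\sigma},\qquad u\in\mathbb R \tag{7}$$
(see Meyer (1992)). Write $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$.

We keep the framework of Chesneau (2010), which refers to Cohen et al. (1993) for the boundaries; see also the remark at the end of Section 6. There are an integer $\tau$ and sets $\Lambda_j\subset\mathbb Z$ with $|\Lambda_j|\le C2^j$ such that, for each $j\ge\tau$,
$$\{\phi_{j,k}:k\in\Lambda_j\}\cup\{\psi_{\ell,k}:\ell\ge j,\ k\in\Lambda_\ell\}$$
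is an orthonormal basis of $\mathbb L^2([-\Omega,\Omega])$. The coefficients of $f_q$ are denoted by $\alpha_{j,k}=\int f_q\phi_{j,k}$ and $\beta_{j,k}=\int f_q\psi_{j,k}$.

**Besov balls.** For $s>0$ and $p,r\ge1$, the statement $f_q\in B^s_{p,r}(M)$ means that the sequence
$$2^{j(s+1/2-1/p)}\Big(\sum_{k}|\beta_{j,k}|^p\Big)^{1/p},\qquad j\ge\tau-1, \tag{8}$$
where $\beta_{\tau-1,k}=\alpha_{\tau,k}$, has $\ell^r$ norm at most a constant $M^*$ determined by $M$. We only use that each term is at most $M^*$.

## 4 Linear estimator

The estimator at resolution level $j$ is
$$\widehat f_j=\sum_{k\in\Lambda_j}\widehat\alpha_{j,k}\phi_{j,k},\qquad
\widehat\alpha_{j,k}=\frac1{2\pi n}\sum_{v=1}^na_v\int_{\mathbb R}\frac{\overline{\mathcal F(\phi_{j,k})(x)}}{\mathcal F(g)(x)}e^{-ixY_v}dx. \tag{9}$$
The integrals converge absolutely by (5) and (7). Chesneau's estimator is $\widehat f_{j_0}$, where the integer $j_0$ is given by
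$$2^{j_0}\le\eta_n^{-1/(2s+2\delta+4)}<2^{j_0+1}. \tag{10}$$
We define $j_1$ in the same way, with $3$ in place of $4$. Both levels are nonnegative, because $\eta_n<1$.

## 5 Upper bounds

Set
$$R_j=\mathbb E\Big(\int_{-\Omega}^{\Omega}\big(\widehat f_j(x)-f_q(x)\big)^2dx\Big).$$

**Theorem 1 (Chesneau (2010))** *Let the model* (1) *and the wavelets satisfy the assumptions of Sections 2 and 3, and let $f_q\in B^s_{p,r}(M)$ with $s>0$, $p\ge2$ and $r\ge1$. Then, for a constant $C$ independent of $n$,*
$$R_{j_0}\le C\Big(\frac{\rho_n}{n^{1-\theta}}\Big)^{2s/(2s+2\delta+4)}.$$

The same proof gives the following stronger statement.

**Theorem 2** *Under the assumptions of Theorem 1, there is a constant $C$ independent of $n$ and $j$ such that, for every $j\ge\max(\tau,0)$,*
$$R_j\le C\big(2^{(2\delta+3)j}\eta_n+2^{-2sj}\big). \tag{11}$$
*Moreover, $R_{j_1}\le C(\rho_n/n^{1-\theta})^{2s/(2s+2\delta+3)}$.*

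Both $j_0$ and $j_1$ depend on $s$, so neither estimator is adaptive. We make no claim about lower bounds.

## 6 Proofs

Below, $C$ stands for constants independent of $n$, $j$ and the frequency variable.

**Lemma 1** *For $x\in\mathbb R$, let*
$$Z(x)=\frac1n\sum_{v=1}^na_ve^{-ixY_v}-\mathcal F(f_q)(x)\mathcal F(g)(x).$$
*Then $\mathbb E|Z(x)|^2\le4C_*\eta_nx^2$.*

**Proof of Lemma 1.** We have $\mathbb E(e^{-ixY_v})=\mathcal F(g)(x)\sum_dw_d(v)\mathcal F(f_d)(x)$, so $Z(x)$ is centered by (6). Put
$$S=\sum_{v=1}^na_v\cos(xY_v),\qquad T=\sum_{v=1}^n|a_vx|\,Y_v.$$
The functions $y\mapsto|a_vx|y\pm a_v\cos(xy)$ are nondecreasing and Lipschitz. By (4) and bilinearity,
$$\mathbb V(T)-\mathbb V(S)=\mathbb C(T+S,T-S)\ge0.$$
Hence, by (2) and $2|a_va_\ell|\le a_v^2+a_\ell^2$,
$$\mathbb V(S)\le \mathbb V(T)=x^2\sum_{v,\ell}|a_va_\ell|b_{|v-\ell|}\le x^2\sum_va_v^2\sum_\ell b_{|v-\ell|}\le2C_*n^2\eta_nx^2.$$
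The same holds with the sine in place of the cosine. Adding the two bounds and dividing by $n^2$ proves the lemma. □

**Proof of Theorems 1 and 2.** *Variance.* Let $j\ge0$. Plancherel's formula gives $\alpha_{j,k}=\frac1{2\pi}\int\overline{\mathcal F(\phi_{j,k})}\,\mathcal F(f_q)$. Subtract this from $\widehat\alpha_{j,k}$ and substitute $x=2^ju$. Since $\mathcal F(\phi_{j,k})(2^ju)=2^{-j/2}e^{-iku}\mathcal F(\phi)(u)$, we get
$$\widehat\alpha_{j,k}-\alpha_{j,k}=\frac1{2\pi}\int_{\mathbb R}e^{iku}W(u)\,du,\qquad
W(u)=2^{j/2}\,\frac{\overline{\mathcal F(\phi)(u)}}{\mathcal F(g)(2^ju)}\,Z(2^ju).$$
The function $W$ does not depend on $k$. It is continuous, and it is integrable by (5) and (7) because $Z$ is bounded. By (5), (7) and Lemma 1,
$$\mathbb E|W(u)|^2\le C\,2^{(2\delta+3)j}\eta_n\,(1+|u|)^{2(\delta+1-\sigma)}.$$
Split $\mathbb R$ into the intervals $I_\ell=[2\pi\ell,2\pi(\ell+1))$. The triangle inequality for the norm $(\sum_k\mathbb E|\cdot|^2)^{1/2}$, followed by Bessel's inequality on each $I_\ell$, gives
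$$\Big(\sum_{k\in\Lambda_j}\mathbb E|\widehat\alpha_{j,k}-\alpha_{j,k}|^2\Big)^{1/2}
\le\sum_{\ell\in\mathbb Z}\Big(\frac1{2\pi}\int_{I_\ell}\mathbb E|W(u)|^2du\Big)^{1/2}
\le C\big(2^{(2\delta+3)j}\eta_n\big)^{1/2}. \tag{12}$$
In the last step, $\sum_\ell(1+|\ell|)^{\delta+1-\sigma}$ converges because $\sigma>\delta+2$.

*Bias.* Let $j\ge\max(\tau,0)$. Since $p\ge2$, Hölder's inequality and the bound on (8) give
$$\sum_{\ell\ge j}\sum_{k\in\Lambda_\ell}\beta_{\ell,k}^2
\le\sum_{\ell\ge j}|\Lambda_\ell|^{1-2/p}\Big(\sum_{k\in\Lambda_\ell}|\beta_{\ell,k}|^p\Big)^{2/p}
\le C\sum_{\ell\ge j}2^{-2s\ell}\le C2^{-2sj}. \tag{13}$$

*Conclusion.* By orthonormality, $R_j$ is the square of the left side of (12) plus the left side of (13). This proves (11). For both $j=j_0$ and $j=j_1$ we have $2^{(2s+2\delta+3)j}\eta_n\le1$, so $R_j\le C2^{-2sj}$. The strict inequality in (10), and its analogue for $j_1$, give the two rates. □

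**Remark.** Two conventions are implicit in Chesneau (2010), and the proof depends on neither.

1. *The level is at least $\tau$.* If (9) is also used when $j_0$ or $j_1$ is below $\tau$, then $\eta_n\ge2^{-\tau(2s+2\delta+4)}$. The risk is then bounded by a constant, by (12) and $\|f_q\|_2\le C$. So the stated rates still hold.

2. *In Fourier transforms, every $\phi_{j,k}$ is a dilated translate of $\phi$.* One may also allow a bounded number of edge functions $2^{j/2}\widetilde\phi(2^j\cdot-c)$, where $c\in\mathbb R$ and $\widetilde\phi$ belongs to a fixed finite family of compactly supported $\mathcal C^\sigma$ functions on $\mathbb R$. The derivation of (12) uses no orthogonality of the $\phi_{j,k}$, so it applies to each $\widetilde\phi$. The shift $c$ only multiplies $W$ by a factor of modulus one.
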